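# MULTIPLIERS OF BOUNDED VARIATION FOR REGULAR CONTINUOUS PROGRAMS CONTAINING POLYHEDRAL OR EUCLIDEAN NORMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational problems are considered whose objective, and whose state and mixed inequality constraints, contain norms of linear functions of the state. The data are smooth ($C^3$ suffices) and satisfy Legendre, Slater and independence conditions. For arbitrary norms, a Lipschitz minimizer has bounded acceleration and bounded multipliers. These are shown to have bounded variation when the norms are polyhedral, or when the only nonsmooth term is a Euclidean norm in the objective, provided the independence condition extends to the kinks of the norms. Nothing is assumed about junction times. Examples show that piecewise smoothness can fail under these hypotheses, and that bounded variation can fail for general norms.

*Mathematics subject classification*: 49N60, 49K15, 90C48.

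## 1. Introduction

Duality for constrained variational problems was developed by Mond and Hanson [15]. Chandra, Craven and Husain added a Euclidean norm to the objective in [5], and arbitrary norms to the objective and constraints in [6]. The main theorem of [6] gives Fritz John conditions with piecewise smooth multipliers. That regularity claim is false, even for a convex scalar problem without active constraints (Example 1). This paper asks how regular the multipliers really are.

Without a regularity assumption the multipliers involve measures; see Dmitruk and Osmolovskii [8]. For smooth constraints, under strong convexity and linear independence, Hager [13] showed that the optimal control is Lipschitz and that state constraint multipliers have bounded densities. Galbraith and Vinter [11] weakened the independence condition, and Bonnans [2] obtained Lipschitz controls for constraints of any order. Finer analyses, such as the second order theory of Bonnans and Hermant [3], assume finitely many junction times. Bounded variation of the derivative of the control appears as a hypothesis in numerical analysis [9]. For the scalar obstacle problem, bounded variation of the multiplier is due to Brezis and Kinderlehrer [4].

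Here one more derivative is gained over the Lipschitz theory: the third derivative of the minimizer is a finite measure, and the multipliers have bounded variation. This is proved under Legendre, Slater and independence conditions, for polyhedral norms and for a Euclidean norm in the objective. Any finite number of state and mixed constraints is allowed, and neither analyticity nor strict complementarity is required. As far as I know, the result is new even without norm terms. For polyhedral norms each multiplier is a Lipschitz function plus a summable series of jumps, and summability cannot be improved.

The proof tests second differences of the minimizer against a seminorm built from products of projections. Norms adapted to a family of projections were used for first order polyhedral problems by Dupuis and Ishii [10] and Desch and Turi [7]. The bound on products of projections is known (see [12]), and convex control functions are taken from Veselý and Zajíček [16]. The Euclidean case also uses Łojasiewicz's finite length argument [14].

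The hypotheses are stronger than those of [6]. Non-polyhedral cones are not treated, and bounded variation is not proved when a Euclidean norm vanishes inside an active constraint. Duality, control systems and counterexamples are discussed in the last three sections.

## 2. Notation and statement of the problem

Let $I=[0,T]$. Let $X$ be the space of Lipschitz arcs $x\colon I\to\mathbf R^n$, with norm $\|x\|_\infty+\|\dot x\|_\infty$. The problem is

$$\text{(P):}\quad\text{Minimize } \Phi(x)=\int_I\big[f(t,x,\dot x)+\|P(t)x\|_0\big]\,dt$$

subject to $x(0)=\alpha$, $x(T)=\beta$ and finitely many constraints

$$G_j(t,x,\dot x):=g_j(t,x,\dot x)+\|Q_j(t)x\|_j\le 0\quad\text{a.e.}\qquad(j\ge1).$$

Put $Q_0=P$, and write $v$ for the velocity. Constraint $j$ is a *state* constraint if $g_j$ does not depend on $v$, and is *mixed* otherwise. The functions $f,f_v,g_j,g_{jv}$ are locally $C^{1,1}$. The $Q_j$, and the $g_j$ of the state constraints, are locally $C^{2,1}$.

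A function is *BV* if it agrees almost everywhere with a function of bounded variation. The letters $c,C$ denote positive constants, and $|\cdot|$ is the Euclidean norm.

Fix a feasible $x_0$. Constraint $j$ is *active* at $t_0$ if $G_j(t_0,x_0(t_0),v)=0$ for some essential cluster value $v$ of $\dot x_0$ at $t_0$. The standing hypotheses are as follows.

**(A1)** The matrix $f_{vv}$ is positive definite, and each $g_j$ is convex in $v$.

**(A2)** For each $t_0\in I$ there is a $C^{2,1}$ vector function $\phi(t,x)$, defined near $(t_0,x_0(t_0))$, with two properties.

- For each cluster value $v$, the rows of $\phi_x$, together with the gradients $g_{jv}$ of the mixed constraints vanishing at $v$, are linearly independent.
- Near this point, for each active state constraint, $g_{jx}+w^TQ_j$ lies in the row space of $\phi_x$ whenever $w$ is a subgradient of $\|\cdot\|_j$ at $Q_j(t)x$.

**(A3)** There are $\varepsilon>0$ and $\bar q\in X$, vanishing at $0$ and $T$, such that along $x_0$
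$$g_j+g_{jx}\bar q+g_{jv}\dot{\bar q}+\|Q_j(x_0+\bar q)\|_j\le-\varepsilon\omega_j\quad\text{a.e.}$$
Here $\omega_j=1$ for mixed constraints and $\omega_j=t(T-t)$ for state constraints.

If no mixed constraint is active, (A2) holds with $\phi=x$. The weight in (A3) allows state constraints to be active at the endpoints.

A norm term with $Q_j\not\equiv0$, in the objective or in an active constraint, is *singular* at $t_0$ if its norm is not $C^{2,1}$ near $Q_j(t_0)x_0(t_0)$. Near $t_0$, nonsingular terms are merged into $f$ or $g_j$. Two local conditions will be used.

**(B1)** The singular norms are polyhedral. Let $E_j$ be the set of vertices of the dual unit ball that are subgradients at $Q_j(t_0)x_0(t_0)$, with $E_j=\{0\}$ if term $j$ is not singular. The map $\phi$ can be chosen so that the functions
$$(e-e')^TQ_j(t)x\quad\text{and, for active state constraints,}\quad g_j+e^TQ_j(t)x\qquad(e,e'\in E_j)$$
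are linear combinations of its components with constant coefficients.

**(B2)** The only singular term is that of the objective, and its norm is Euclidean. One may take for $\phi$ the list consisting of $P(t)x$ and the active state constraint functions.

Without norm terms, (A2) and (B1) follow from the usual linear independence condition. They also hold if the norms are polyhedral, the $Q_j$ are constant, and the $g_j$ are affine functions of $x$ alone.

## 3. Conditions necessary for optimality

**THEOREM 1.** *Let $x_0$ be a local minimizer of* (P) *in $X$, or a piecewise $C^1$ local minimizer among piecewise $C^1$ arcs. Assume* (A1)–(A3).

(i) *For arbitrary norms, $\dot x_0$ is Lipschitz. There are bounded measurable $\lambda_j\ge0$, $z=w_0$ and $w_j$, and a Lipschitz $p$, such that almost everywhere*
$$p=f_v+\sum\lambda_jg_{jv},\qquad \dot p=f_x+z^TP+\sum\lambda_j(g_{jx}+w_j^TQ_j),\tag{1}$$
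$$\lambda_jG_j=0\quad(j\ge1),\qquad \|w_j\|_j^*\le1,\quad w_j^TQ_jx_0=\|Q_jx_0\|_j\quad(j\ge0).\tag{2}$$
*The $\lambda_j$ of the mixed const*r*aints are Lipschitz.*

(ii) *Suppose that* (B1) *or* (B2) *holds at each $t_0$. Then $\ddot x_0$ is BV, and the multipliers can be chosen so that $z$, $\lambda_j$ and $\lambda_jw_j$ are BV. For mixed constraints, $\dot\lambda_j$ is also BV.*

(iii) *If* (B1) *holds at each $t_0$, every function listed in* (ii) *can be taken to be the sum of a Lipschitz function and a pure jump function with summable jumps.*

Conditions (1) and (2) are the Fritz John conditions of [6] with $\tau=1$. Part (i) adapts the classical theory [11, 13]. Parts (ii) and (iii) are the main result, and are proved in Sections 4 and 5.

PROOF OF (i). *Multipliers.* For $q\in X$ vanishing at $0$ and $T$, define the convex maps
$$\Theta_0(q)=\int_I\big[f_xq+f_v\dot q+\|P(x_0+q)\|_0-\|Px_0\|_0\big]dt,$$
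$$\Theta_j(q)=\max(G_j/\omega_j,-R)+\big[g_{jx}q+g_{jv}\dot q+\|Q_j(x_0+q)\|_j-\|Q_jx_0\|_j\big]/\omega_j\in L^\infty .$$
For large $R$, the functions $\Theta_j(\bar q)$, $j\ge1$, are uniformly negative.

If all $\Theta_j(q)$, $j\ge1$, are uniformly negative, then $x_0+sq$ is feasible for small $s>0$, so $\Theta_0(q)\ge0$. In the piecewise $C^1$ case, apply this to piecewise linear interpolants of $q$ on fine partitions containing the corners of $x_0$. Convex separation now gives positive $\ell_j\in(L^\infty)^*$ with
$$\Theta_0(q)+\sum\ell_j(\Theta_j(q))\ge0\quad\text{for all }q.\tag{3}$$
Taking $q=0$ shows that $\ell_j$ vanishes on each set $\{G_j\le-\varepsilon\}$.

For $q$ supported in a fixed compact subinterval of $(0,T)$, (3) bounds the terms containing $\dot q$ by $C\|q\|_\infty$. Hence there is a locally BV function $p$ with
$$\int f_vu+\sum\ell_j(g_{jv}u)=\int pu$$
for all compactly supported $u\in L^\infty$.

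By (A2) and compactness, near any $t_0$ there is a bounded measurable $u_0$ with $\phi_xu_0=0$, and with $g_{jv}u_0=1$ wherever a mixed $G_j$ is sufficiently close to zero. Taking $u=u_01_E$ shows that the mixed $\ell_j$ have densities $\lambda_j$ on $(0,T)$, whose sum is $(p-f_v)u_0$. Put $d\mu_j=\lambda_jdt$ for these $j$. For a state constraint, $\ell_j(\cdot/\omega_j)$ defines a Radon measure $\mu_j$ on $(0,T)$, carried by $\{G_j=0\}$.

Subdifferentiating the integrals in (3) gives measurable $z,w_j$ satisfying (2), the first equation of (1), and
$$dp=(f_x+z^TP)\,dt+\sum\nu_j\,d\mu_j,\qquad \nu_j=g_{jx}+w_j^TQ_j .$$

Let $\Pi(t)$ be the orthogonal projector onto $\ker\phi_x$. It is Lipschitz and annihilates the state vectors $\nu_j$. Thus $|p|$, the mixed $\lambda_j$ and $|d(p\Pi)/dt|$ are at most $C(1+|p\Pi|)$. By Gronwall's lemma they are bounded up to the endpoints. Pairing with $\bar q/\omega_j$ also gives
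$$\Big|\sum a_j\nu_j\Big|\ge c\sum a_j\qquad(a_j\ge0),\tag{4}$$
where the sums run over the state constraints active at any given interior time.

*Continuity.* Write $v=\dot x_0$, and let $\lambda$ denote the vector of mixed multipliers. Increments between two times $s,t$ outside a null set satisfy
$$\Delta p\,\Delta v\ge c|\Delta v|^2-C|\Delta t|\,(|\Delta v|+|\Delta\lambda|).\tag{5}$$
Indeed, $f_v$ contributes at least $c|\Delta v|^2-C|\Delta t||\Delta v|$. By convexity and complementarity, constraint $j$ contributes at least $\lambda_j(s)d_j(v(t))-\lambda_j(t)d_j(v(s))$, where $d_j(u)=G_j(t,x_0(t),u)-G_j(s,x_0(s),u)$.

By (5), $v$ has one-sided limits at interior points. By (A2), so does $\lambda$. For a state constraint and $\mu_j$-almost every $t$, the function
$$s\mapsto g_j(s,x_0(s))+w_j(t)^TQ_j(s)x_0(s)\tag{6}$$
has a maximum at $s=t$. At a jump, therefore, $\Delta p\,\Delta v\le0$, and (5) gives $\Delta v=0$. Then $\Delta p=\sum\Delta\lambda_jg_{jv}$ lies in the row space of $\phi_x$, so $\Delta p$ and $\Delta\lambda$ vanish. By (4), the $\mu_j$ have no atoms.

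*The Lipschitz bound.* Locally, (5) and (A2) give $|\Delta v|+|\Delta\lambda|\le C(|\Delta p|+|\Delta t|)$. Use as a new parameter a primitive of $dt+\sum d\mu_j$, and denote derivatives with respect to it by primes. All the functions concerned are locally Lipschitz in this parameter.

Put $\nu=\sum\mu_j'\nu_j$, summed over state constraints. Then $p'=\nu+O(t')$. The first equation of (1), with (A2), gives
$$|\nu|+|\lambda'|\le C(|v'|+t').$$
The maximum in (6) gives $\nu_jv'\le Ct'$ wherever $\mu_j'>0$, so $\nu v'\le Ct'|\nu|$ by (4). Now (5) yields $|v'|^2\le Ct'(|v'|+t')$. Hence $v'$, $\lambda'$ and $\mu_j'$ are $O(t')$. The constants are uniform up to the endpoints, which proves (i). ∎

## 4. Polyhedral norms

Write $\Delta_h^2F(t)=F(t+h)-2F(t)+F(t-h)$. We use Schwarz's criterion: a continuous $F$ is convex if $\limsup_{h\to0}h^{-2}\Delta_h^2F(t)\ge0$ at every interior $t$.

For a finite set $\mathcal A=-\mathcal A\subset\mathbf R^N$, let $K(y)$ be the convex cone generated by $\{a\in\mathcal A: a\cdot y\ge0\}$.

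**LEMMA 1.** *Let $M_0$ be symmetric positive definite. There are a seminorm $\Psi$ and constants $c,C$ such that, whenever $|M-M_0|\le c$, $\nu\in K(y)$ and $y_+-2y+y_-=M\nu+d$,*
$$\Psi(y_+)-2\Psi(y)+\Psi(y_-)\ge|\nu|+|y_+-2y+y_-|-C|d|.$$

PROOF. Use the inner product $y\cdot M_0^{-1}y'$, with norm $\|\cdot\|$. Consider the subspaces $\{y:a\cdot y=0\text{ for }a\in\mathcal B\}$, where $\mathcal B\subset\mathcal A$. An *orbit* is a finite sequence of points obtained by successive orthogonal projections onto these subspaces.

An orbit from $y$ to $y'$ has length at most $C(\|y\|^2-\|y'\|^2)^{1/2}$. To see this, induct on the number of subspaces used, factoring out their intersection. Cut the orbit into minimal consecutive blocks that use all of them, followed by an incomplete block. By induction the bound holds for each block. A complete block starting at $u$ meets every subspace, so its length is at least $c\|u\|$. It therefore reduces the norm by a fixed factor. Summing a geometric series proves the bound.

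Let $\Psi(y)$ be the supremum of the lengths of orbits starting at $y$. This is a finite seminorm, and for each of the projections $\Pi$,
$$\Psi(y)\ge\Psi(\Pi y)+\|y-\Pi y\|.\tag{7}$$

Write $\nu=\nu_0+\sum s_aa$. Here $\nu_0$ is in the span of those $a$ with $a\cdot y=0$, and the sum has $s_a\ge0$ and $a\cdot y>0$. Applying (7) to $y+sM_0\nu_0$ gives a subgradient $\pi\in\partial\Psi(y)$ with $\pi\cdot M_0\nu_0\ge\|M_0\nu_0\|$. Applying (7) to the hyperplane defined by $a$ shows that every subgradient satisfies $\pi\cdot M_0a\ge\|M_0a\|$ when $a\cdot y>0$.

Thus $\pi\cdot M_0\nu\ge\|M_0\nu\|$, and $\pi\cdot M\nu\ge c|\nu|$ for $M$ near $M_0$. The second difference of $\Psi$ is at least $\pi\cdot(M\nu+d)$. Multiplying $\Psi$ by a large constant completes the proof. ∎

**LEMMA 2.** *Let $y,m$ be Lipschitz on a compact interval, with $\dot y=M\dot m+b$. Let $M$ be Lipschitz and symmetric positive definite, and let $b$ be BV. Suppose there is a convex Lipschitz $\gamma$ such that, for each interior $t$ and all sufficiently small $h>0$,*
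$$\operatorname{dist}\big(\Delta_h^2m(t),K(y(t))\big)\le\Delta_h^2\gamma(t).$$
*Then $\dot y$ and $\dot m$ are BV.*

PROOF. Subdivide the interval so that Lemma 1 applies with one $M_0$ on each piece. Let $\gamma_1$ be $\gamma+t^2$ plus a primitive of the variation function of $b$. Since
$$\Delta_h^2y=M(t)\Delta_h^2m+\Delta_h^2\!\int b+O(h^2),$$
Lemma 1 and Schwarz's criterion show that the functions
$$\Psi(y)\pm y_i+C\gamma_1\tag{8}$$
are convex. They are also Lipschitz, and their difference is $2y_i$. ∎

PROOF OF (ii) AND (iii) UNDER (B1). The assertions are local, since $p$ is fixed and multipliers chosen on finitely many intervals can be joined. Work near $t_0$. Let $J$ be the set of mixed constraints active there, and put $\xi(t)=\phi(t,x_0(t))$.

*Reduction.* For $j\in\{0\}\cup J$, fix $\bar e_j\in E_j$ and write $(e-\bar e_j)^TQ_jx=c_{je}\cdot\phi$. Put $\kappa_0=1$, and $\kappa_j=\lambda_j$ for $j\in J$.

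For an active state constraint, write $g_j+e^TQ_jx=c_{je}\cdot\phi$, and add a dummy index $e$ with $c_{je}=0$. Let $\kappa_j$ be a constant exceeding $\sup\lambda_j$.

Every $\kappa_j$ is Lipschitz and nonnegative. With $V_j(\xi)=\max_ec_{je}\cdot\xi$, conditions (1) and (2) give
$$\dot p=b_0+\sigma^T\phi_x,\qquad \sigma\in\sum\kappa_j\,\partial V_j(\xi),$$
where $b_0$ is Lipschitz. Define
$$m=\Big(\int\sigma,\ \lambda_J\Big),\quad y=(\dot\xi,-G_J),\quad B=\begin{pmatrix}\phi_x\\-g_{Jv}\end{pmatrix},\quad L=f_{vv}+\sum_{j\in J}\lambda_jg_{jvv}.$$
Differentiating $y$ and the first equation of (1) gives
$$L\ddot x_0=B^T\dot m+b_1,\qquad \dot y=M\dot m+b,\qquad M=BL^{-1}B^T.\tag{9}$$

Here $L,B,b_1$ are Lipschitz, and $M$ is positive definite. The only non-Lipschitz terms in $b$ are the derivatives of $\|Q_jx_0\|_j$, $j\in J$. These norms are maxima of finitely many $C^{1,1}$ functions of $t$, so $b$ is BV.

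*Bounded variation.* Let $\mathcal A$ consist of the vectors $(c_{je}-c_{je'},0)$ and the positive and negative coordinate vectors belonging to $J$.

An element of $\partial V_j(\xi(s+h))-\partial V_j(\xi(s))$ is a convex combination of differences $a=c_{je}-c_{je'}$ with $a\cdot(\xi(s+h)-\xi(s))\ge0$. Since $\xi$ is $C^1$, these differences satisfy $a\cdot\dot\xi(t)\ge0$ when $s$ and $s+h$ are close to $t$. Also $\lambda_j$ vanishes near $t$ if $G_j(t)\ne0$. Integrating over $s\in[t-h,t]$ therefore gives
$$\operatorname{dist}\big(\Delta_h^2m(t),K(y(t))\big)\le Ch^2$$
for small $h$. The error comes only from the increments of the $\kappa_j$, so $C$ does not depend on $t$. By Lemma 2 and (9), $\dot m$ and $\ddot x_0$ are BV.

*Structure.* Divide the times into finitely many sets, according to which mixed constraints vanish and which indices attain each $V_j$. On one such set, let $Z$ be the span of the differences of attaining vectors $c_{je}$, for each $j$, and of the coordinate vectors of the vanishing constraints.

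Almost everywhere on this set, $\dot y\perp Z$, the function $b$ agrees with a Lipschitz function, and $\dot m$ agrees modulo $Z$ with a Lipschitz function. Since $M$ is positive definite, (9) shows that $\dot m$ agrees there with a Lipschitz function.

The right-continuous version of $\dot m$ thus lies in finitely many Lipschitz graphs. The Cantor part of the derivative of a BV function vanishes on its level sets [1, Proposition 3.92]. Hence the derivative of $\dot m$ has no Cantor part, and its absolutely continuous part is bounded. So $\dot m$ and $\ddot x_0$ have the form stated in (iii). This form is preserved under composition with Lipschitz maps.

*The individual multipliers.* Consider the polytope
$$\Big\{\theta\ge0:\ \sum_e\theta_{je}=\kappa_j,\quad \sum_{j,e}\theta_{je}c_{je}=\sigma\Big\}.$$
It is nonempty. Each of its points is supported on attaining indices, because $\sigma\cdot\xi=\sum\kappa_jV_j(\xi)$. By Hoffman's lemma it depends Lipschitz continuously on $(\kappa,\sigma)$, and hence so does its Steiner point $\theta$.

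Omitting dummy indices, set $z=\sum\theta_{0e}e$, $\lambda_j=\sum\theta_{je}$ and $\lambda_jw_j=\sum\theta_{je}e$. Where $\lambda_j=0$, take any measurable subgradient for $w_j$. For merged terms, take instead the gradient of the norm for $w_j$; it is Lipschitz. These multipliers satisfy (1) and (2) and have the required form. ∎

## 5. The Euclidean norm

The subgradients of the Euclidean norm vary in infinitely many directions near the origin, so a further argument is needed.

**LEMMA 3.** *Let $y\colon I\to\mathbf R^N$ be Lipschitz, and let its first $k$ components be $v=\dot x$. Suppose that almost everywhere*
$$\dot y=M\zeta,\qquad \zeta=(z,\sigma)+\psi,\qquad z\in\partial|x|,\qquad \sigma_iy_i=0\quad(i>k),$$
*where $M,\psi$ are Lipschitz and $M$ is symmetric positive definite. Then $\dot y$ is BV.*

This lemma completes Theorem 1. Under (B2), equations (9) hold with $b$ Lipschitz, and $\dot m$ consists of $z$, the state multipliers and $\dot\lambda_J$. Apply Lemma 3 with $x=Px_0$ and $\psi=M^{-1}b$. Complementarity supplies its last hypothesis.

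PROOF. By compactness, translation and reversal of time, it suffices to treat an interval $[0,\delta]$. Put $r=|x|$ and $D=\{r>0\}$. On $D$ the function $z=x/r$ is $C^1$; interpret $\dot z$ as zero elsewhere.

Let $m$ be a primitive of $(z,\sigma)$. Let $\mathcal A$ consist of the positive and negative coordinate vectors, so that $K(y)=\{\nu:\nu_iy_i\ge0\text{ for all }i\}$. It is enough to prove
$$\int_0^\delta|\dot z|\,dt<\infty,\qquad v=0\ \text{ on }(0,\delta)\setminus D,\tag{10}$$
since Lemma 2 then applies with $\ddot\gamma=|\dot z|$.

If $x(0)\ne0$, (10) is clear. If $x(0)=0\ne v(0)$, it follows because $x(t)/t$ is Lipschitz. On an interval where $y_i\ne0$ for some $i>k$, we have $\sigma_i=0$. That component can then be *deleted*, leaving a system of the same form with a principal submatrix of $M$ and a new $\psi$. We may therefore assume $x(0)=0$ and $y(0)=0$.

*Step 1: a monotone quantity.* Put $\ell=(y\cdot M^{-1}y)^{1/2}$. Where $\ell>0$, define
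$$n=\frac y\ell,\qquad S=\zeta\cdot n=\frac{\dot r+\psi\cdot y}{\ell},\qquad \Gamma^2=\zeta\cdot M\zeta-S^2+r|\dot z|^2 .$$
Then $\dot\ell=S+O(\ell)$ and $|\dot y-Sn|\le C\Gamma$.

The function $r$ is semiconvex. Its second derivative has density $z\cdot\dot v+r|\dot z|^2$, and an atom $2|v|$ at each zero of $x$. Since $\sigma_i\dot y_i=0$ almost everywhere,
$$dS\ge\Big(\frac{\Gamma^2}{\ell}-C\Big)dt+\sum_{x(s)=0}\frac{2|v(s)|}{\ell(s)}\,\delta_s\qquad\text{on }\{\ell>0\},\tag{11}$$
where $\delta_s$ is the unit mass at $s$.

Set $S=0$ where $\ell=0$. When $\ell$ vanishes at an end of a component of $\{\ell>0\}$, the limit of $S$ is nonnegative at a left end and nonpositive at a right end. So $S+Ct$ is essentially nondecreasing throughout. In particular $S_0=S(0+)=\lim\ell(t)/t$ exists.

*Step 2: the case $S_0>0$.* Consider
$$F(\theta,\eta)=\big((\theta,0)+\psi(0)\big)\cdot\eta$$
on the compact analytic manifolds given by $|\theta|=1$, $\eta\cdot M(0)^{-1}\eta=1$ and $\eta\in Z$, where $Z$ is a coordinate subspace. Łojasiewicz's gradient inequality [14] gives $\kappa\in[1/2,1)$ such that, on each manifold, $|F-S_0|^\kappa\le C|\nabla F|$ whenever $F$ is near $S_0$.

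At almost every $t$, let $\eta$ be the normalization of $y(t)$. Define $Z$ by the vanishing of those components $i>k$ with $y_i(t)=0$, and also of the first $k$ components if $x(t)=0$. Take $\theta=z$ on $D$, and any $\theta$ elsewhere. Then $F=S+O(t)$.

For a unit vector $\tau\in Z$ tangent to the ellipsoid, the derivative of $F$ along $\tau$ is $(\zeta-SM^{-1}n)\cdot\tau+O(t)$. The derivative in $\theta$ is $O(r|\dot z|/\ell)$, and $r\le Ct^2\le C\ell^2$. Hence $|\nabla F|\le C(\Gamma+t)$.

For large $C_1$, the increasing positive function $U=S-S_0+C_1t$ therefore satisfies
$$U^\kappa\le C(\Gamma+\sqrt t),\qquad \dot U\ge c(\Gamma+\sqrt t)^2/t.$$
Integrating the derivative of $U^{1-\kappa}$ gives $\int_0^\delta\Gamma\,dt/t<\infty$. Since $|\dot n|\le C(1+\Gamma/t)$, the function $n$ is BV. Also $\ell/t+Ct$ is nondecreasing, so $y/t$ is BV.

If $v/t$ has a nonzero limit, its weighted average $x/t^2$ is BV with a nonzero limit, and (10) follows. Otherwise delete the components for which $y_i/t$ has a nonzero limit. It remains to treat the case $y=o(t)$.

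*Step 3: smallness.* We claim the following. If $y=o(\rho)$ on a sequence of intervals of radii $\rho\to0$, then on their concentric halves
$$\operatorname{ess\,sup}|\dot y|=o(1),\qquad |v|^2\le o(1)\,r.\tag{12}$$
The proof is by induction on $N-k$.

By Step 1, $S=o(1)$ on the concentric three-quarter intervals, and the nonnegative terms in (11) have total mass $o(1)$ there. Suppose (12) fails along points $s$, chosen as Lebesgue points if the first estimate fails. We may assume $\ell(s)>0$.

Let $J'$ have centre $s$ and radius $\rho'=R\ell(s)$, where $R\to\infty$ sufficiently slowly. Then $\ell=\ell(s)(1+o(1))$ on $J'$, and the Cauchy–Schwarz inequality gives
$$\int_{J'}|\dot y|\le C\int_{J'}(\Gamma+|S|)=o(\ell(s)).$$
In particular $y=o(\rho')$ on $J'$. Along a subsequence, one of two cases occurs.

Suppose first that $|y_i(s)|\ge c\ell(s)$ for some $i>k$. Delete this component on $J'$ and apply the induction hypothesis. It gives the second estimate in (12), and shows that $(z,\sigma)$ has oscillation $o(1)$ on the half interval. Thus the full vector $\dot y$ has oscillation $o(1)$ and mean $o(1)$ there, a contradiction.

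Suppose instead that $|v(s)|\ge c\ell(s)$. The atoms in (11) exclude zeros of $x$ in $J'$. Let $\vartheta\in[0,\pi]$ be the angle between $x$ and $v$. Almost everywhere,
$$\frac{d}{dt}\cos\vartheta=\frac{r|\dot z|^2}{|v|}+O\Big(\frac{|\dot v|}{|v|}\Big),\qquad \dot\vartheta=-|\dot z|+O\Big(\frac{|\dot v|}{|v|}\Big).$$
The first equation shows that $\vartheta$ has oscillation $o(1)$. The second then gives $\int_{J'}|\dot z|=o(1)$.

Apply (8) with $\ddot\gamma=|\dot z|$. After subtraction of a common affine function, those convex functions are $o(\rho')$ on $J'$. Their slopes, and hence $\dot y$, are $o(1)$ on the half interval. Finally, the two vectors
$$x(s\pm\rho')=x(s)\pm\rho'v(s)+o(\rho'|v(s)|)$$
make an angle $o(1)$. Hence $r(s)\ge\rho'|v(s)|/2\ge cR|v(s)|^2$. This contradiction proves (12).

*Step 4: the case $y=o(t)$.* By (12), for any $\varepsilon>0$ there is $\delta\le\varepsilon$ such that $|\dot y|\le\varepsilon$ and $|v|^2\le\varepsilon r$ on $(0,2\delta)$. This gives the second part of (10). Constants below do not depend on $\varepsilon$.

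Unless $x$ vanishes identically near $0$, the function $z$ tends to a unit vector. Rotate coordinates so that this is the first coordinate vector. On $D$, write $x=(\xi,\xi u)$ and $\rho=\sqrt\xi$. Then
$$|u|\le C\varepsilon,\qquad |\dot\rho|\le C\sqrt\varepsilon,\qquad \rho|\ddot\rho|\le C\varepsilon,\qquad \rho|\dot u|\le C\sqrt\varepsilon .\tag{13}$$
In particular $\rho(t)\le C\sqrt\varepsilon\operatorname{dist}(t,\{x=0\})$.

Take a smooth probability density $\chi$ supported in $(-1,1)$, and define
$$\tilde u(t)=\int u(t+s\rho(t))\chi(s)\,ds,\qquad A(t)=\frac1{\rho(t)}\int_{t-\rho(t)}^{t+\rho(t)}|\dot u|.$$
Differentiating the kernel and using (13) gives
$$|\tilde u-u|/\rho+|\dot{\tilde u}|+\rho|\ddot{\tilde u}|\le CA.$$

Obtain $Y$ from $y$ by subtracting $\dot\xi\tilde u$ from components $2,\dots,k$, and call the resulting components $Y^\perp$. Put $Y=y$ off $D$. Then $Y$ is Lipschitz, and on $D$
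$$\dot u=Y^\perp/\xi+O(\sqrt\varepsilon A),\qquad \dot z=(\mathrm{Id}+O(\varepsilon))(0,\dot u).$$
For each $t\in D$ and small $h$, it follows that
$$\Delta_h^2Y=(M(0)+O(\varepsilon))\nu+O\big(h^2(1+\sqrt\varepsilon A)\big),$$
where $\nu=\big(0,\ h^2Y^\perp/\xi,\ \Delta_h^2\!\int\sigma\big)\in K(Y(t))$.

Put $W=\Psi(Y)+|\dot\xi|$. Lemma 1 and Schwarz's criterion give, in distributions on $D$,
$$\ddot W\ge|\dot u|-C_2\sqrt\varepsilon A-C.\tag{14}$$
For small $\varepsilon$ we also have $W\ge\Psi(y)$, with equality off $D$.

On any compact subinterval of $D$, Fubini's theorem and (13) give $\int A\le C(1+\int|\dot u|)$. Since $W$ is Lipschitz, (14) shows that $|\dot u|$ is integrable on each component of $D\cap(0,\delta)$. This proves (10) unless zeros of $x$ accumulate at $0$. In that case, decrease $\delta$ so that $x(\delta)=0$.

On each component, let $H$ vanish at the ends and satisfy
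$$\ddot H=C_2\sqrt\varepsilon A-\tfrac12|\dot u|.$$
Put $H=0$ off $D$. Every nonnegative concave function $g$ on a component has comparable values on $[t-\rho(t),t+\rho(t)]$, so $\int gA\le C\int g|\dot u|$. Taking for $g$ the Green's function of $-d^2/dt^2$ shows that $H\ge0$ when $\varepsilon$ is small.

Consider $W+H+Ct^2$. On each component it is convex, with second derivative at least $|\dot u|/2$. It lies between $W+Ct^2$ and the chord of that function, so it is continuous on $[0,\delta]$. At an interior point outside $D$, it touches $\Psi(y)+Ct^2$ from above. There $v=0$, so $\Delta_h^2m\in K(y)$ for small $h$, and Lemma 1 makes its second differences nonnegative.

By Schwarz's criterion, $W+H+Ct^2$ is convex on all of $[0,\delta]$. It is nonnegative and vanishes at $0$, so its slope is bounded on $(0,\delta/2)$. Hence $|\dot u|$ is integrable over $D\cap(0,\delta/2)$, which proves (10). ∎

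## 6. Duality and converse duality

For given multipliers, put
$$\mathcal L(u)=\int_I\Big[f+z^TPu+\sum\lambda_j(g_j+w_j^TQ_ju)\Big]dt,$$
with $f$ and $g_j$ evaluated along $u$. Following [6], the dual problem (D) maximizes $\mathcal L(u)$. Its variables are arcs $u\in X$ with the given end values, and bounded measurable multipliers with $\lambda_j\ge0$ and $\|w_j\|_j^*\le1$. They must satisfy (1) along $u$, with $p$ Lipschitz.

**THEOREM 2.** *Let $x_0$ satisfy the hypotheses of Theorem* 1(ii), *and let $f$ and the $g_j$ be convex in $(x,v)$. Then* (D) *has value $\Phi(x_0)$, attained with $z$, $\lambda_j$ and $\lambda_jw_j$ of bounded variation. Every maximizer of* (D) *has $u=x_0$.*

PROOF. Dual feasibility and convexity give $\Phi(x_0)\ge\mathcal L(x_0)\ge\mathcal L(u)$. Theorem 1 supplies equality.

At any maximizer, equality forces the integrand to be affine between $(u,\dot u)$ and $(x_0,\dot x_0)$, for almost every $t$. Its gradients at these two points therefore agree. By (A1), $|\dot u-\dot x_0|\le C|u-x_0|$, and so $u=x_0$. ∎

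## 7. Related problems

Suppose that, as in [6], the constraint is $G\in-S$, and that $S=\{y:c_i\cdot y\ge0\}$ is a polyhedral cone with $c_{ij}\ge0$ whenever $Q_j\not\equiv0$. Each $\sum_jc_{ij}\|Q_jx\|_j$ is a norm of a linear function of $x$. Theorem 1 thus applies if its hypotheses hold for the constraints $c_i\cdot G\le0$. The original multipliers $\lambda$ and $\lambda_jw_j$ are constant linear combinations of those it provides.

Lemma 2 also applies to nonlinear control systems.

**THEOREM 3.** *Let $H(t,x,u,p)$ and $Y_i(t,x,u)$ be such that $H_u$, $Y_i$ and $Y_{iu}$ are $C^{1,1}$. Suppose that $\dot x,\dot p,u$ and the $m_i$ are Lipschitz on $I$, that*
$$H_u+\sum m_iY_{iu}=0,$$
*and that $L=H_{uu}+\sum m_iY_{iuu}$ is positive definite. Suppose each index is of one of two kinds: either $\dot m_i$ is BV, or $m_i$ is locally constant where $Y_i\ne0$. If the gradients $Y_{iu}$ of the second kind with $Y_i=0$ are linearly independent at each time, then $\dot u$ and all $\dot m_i$ are BV.*

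PROOF. Near $t_0$, let $y$ list the $Y_i$ of the second kind that vanish at $t_0$. Let $m$ list their multipliers and $B$ their $u$-gradients. Up to BV terms, differentiation gives $L\dot u=-B^T\dot m$ and $\dot y=-BL^{-1}B^T\dot m$. Apply Lemma 2 to $-m$, with the coordinate vectors and $\gamma=0$. ∎

This is the form of the alternative optimality system used in [2, 3, 13]. Mixed constraints are of the second kind. For a state constraint of order $q$, the function $Y_i$ is its $q$th total derivative, and $m_i$ is, up to sign, a $q$-fold primitive of its measure. The index is of the second kind if $q=1$, and of the first kind if $q\ge2$. Thus, under the stated smoothness and regularity, the Lipschitz optimal controls of [2, 13] have derivatives of bounded variation.

## 8. Certain counterexamples

**EXAMPLE 1** (any summable sequence of jumps occurs). Let $0<l_k\le1$ and $\sum l_k<\infty$. Place intervals $(a_k,b_k)$ of lengths $l_k$ in succession, separated by gaps of lengths $l_k+l_{k+1}$. Let $I$ be the closure of the union of the intervals and gaps. Put
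$$x_0=\frac{(t-a_k)^2(b_k-t)^2}{2l_k}\ \text{ on }(a_k,b_k),\qquad x_0=0\ \text{ elsewhere}.$$

Let $\psi$ equal $\ddot x_0$ on the intervals and interpolate linearly on the gaps. It is Lipschitz, with $\psi(a_k)=\psi(b_k)=l_k$. Choose $F$ with $\dot F=\psi-1$, and consider
$$\int_I\Big[\tfrac12(\dot x-F)^2+|x|\Big]dt,$$
with zero end values and the inactive constraint $g=-1$.

Conditions (1) and (2) hold with $z=1$ on the intervals and $z=1-\psi$ on the gaps. By convexity, the $C^1$ arc $x_0$ is the minimizer, and all hypotheses of Theorem 1(iii) hold. Any Fritz John multipliers have $\lambda=0$ and $\tau>0$, so $z$ is unique. It has a jump of size $l_k$ at each $b_k$. This disproves [6, Theorem 1], and shows that summability in (iii) is optimal.

Piecewise smoothness also fails for $C^\infty$ data. On $[0,1]$, take $\psi=e^{-1/t}\sin(1/t)$, $f=\frac12(v-\psi)^2$ and $g=v$. The arc with $\dot x_0=\min(\psi,0)$ is optimal for its end values, and $\lambda=\tau\max(\psi,0)$ has infinitely many corners.

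**EXAMPLE 2** (the norm cannot be arbitrary). Choose $\gamma\in C^{1,1}$ with $\gamma(0)=\gamma'(0)=0$ and with $\gamma''$ not BV on any interval. Let $h$ be an odd function on $\mathbf R^3$, homogeneous of degree one and $C^{1,1}$ off the origin, equal to $x_3-x_1\gamma(x_2/x_1)$ near $(1,0,0)$. For small $\varepsilon$, the functions $|x|\pm\varepsilon h$ are convex, so $|x|+\varepsilon|h|$ is a norm.

Use this norm with $P=\mathrm{Id}$, and with $f=\frac12|v|^2-|x|$ near $(1,0,0)$. For small $T$, a minimizer of $\int_0^T(\frac12|\dot x|^2+\varepsilon|h(x)|)\,dt$ joining $(1,0,0)$ to $(1,T^2,\gamma(T^2))$ has bounded acceleration and velocity $O(T)$.

Wherever $h(x)\ne0$, the second derivative of $|h(x(t))|$ is at least $\varepsilon|\nabla h|^2-C|\dot x|^2>0$. Hence $h(x(t))\equiv0$, that is, $x_3/x_1=\gamma(x_2/x_1)$. The derivative of $x_2/x_1$ is nonzero on some interval. There $\ddot x$, and hence $z$, cannot be BV.

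**EXAMPLE 3** (positive linear independence is insufficient). Let $\psi=e^{-1/t}\sin(1/t)$. For small $T$, minimize $\int_0^T(\frac12\dot x^2+x)\,dt$ subject to $x\ge\psi$, $x\ge-\psi$, $x(0)=0$ and $x(T)=e^{-1/T}$. Conditions (A1)–(A3) hold.

The minimizer satisfies $\ddot x_0\le1$, with equality off the contact set. Comparison gives $0\le x_0\le e^{-1/t}$. Since $x_0$ is $C^1$, it cannot touch $|\psi|$ at a corner. Thus $\ddot x_0=1$ on intervals accumulating at $0$. If $\ddot x_0$ were BV, its limit at $0$ would be $1$, contradicting the upper bound. So the condition on $\phi$ in (B1) cannot be omitted.
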